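# Measuring Top-K Exposure Inequality in Near-Linear Time: The Gini Index Is Easier than the Second Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable fairness-aware recommenders are trained without visiting all user–item pairs, yet the Gini index by which they are judged is computed from every user's top-$K$ list. We show that this expense is avoidable. For $n$ items, arbitrary scores, and flat or DCG position weights, the Gini index of exact top-$K$ exposure can be estimated within $\varepsilon$ from $(n/K)\log n\cdot\varepsilon^{-2}\,\mathrm{polylog}(2/\varepsilon)$ score evaluations in expectation, however many users there are. For $K=1$ and fixed $\varepsilon$, the best bound we can obtain from earlier techniques is $O(n^2/\log n)$.

For black-box scores we prove a lower bound that matches ours up to the polylogarithmic factor in $1/\varepsilon$, when $K\le n^{1-\gamma}$ and $C\sqrt{K/n}\le\varepsilon\le1/100$. Here $\gamma>0$ is fixed and $C$ is an absolute constant. For $K=1$, $n/2$ users and $n^{-1/2+\gamma}\le\varepsilon\le1/100$, the complexity is exactly $\Theta(n\log n/\varepsilon^2)$.

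The second moment of exposure is polynomially harder. For $K=1$, approximating it within a factor $3/2$ takes $\Theta(n^{3/2})$ evaluations. Explicit embeddings do not improve this exponent unless Orthogonal Vectors has a truly subquadratic algorithm.

## 1 Introduction

A recommender with $m$ users and $n$ items defines $mn$ scores, and large systems are designed so that training never enumerates them. Togashi, Abe and Saito [1] bring exposure control within this budget. Their method, exADMM, penalizes the second moment of the items' average *scores*, which is cheap to compute from the embeddings. They judge the outcome by a different quantity, Gini@$K$, the Gini index of the items' *exposure* in top-$K$ lists. Their guarantee concerns convergence, so the fairness of each trained model must still be measured. Doing so directly for every candidate penalty weight brings back the factor $mn$.

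We therefore ask whether exposure inequality can be measured as cheaply as such a model is trained. The answer is not obviously yes, since confirming a single user's favorite item takes $n$ score evaluations. It turns out to depend on the inequality index.

**Related Work.** Exposure measures have been studied as objectives [2] and as evaluation tools [3]. Related statistics quantify hubness in nearest-neighbor graphs [4]. These works obtain the measures from complete lists. One can instead sample users and apply an estimator for sorted distributions [5, 6]. For $K=1$ and fixed accuracy, this uses $O(n/\log n)$ lists and hence $O(n^2/\log n)$ scores. Similar quantities are easy to estimate given an oracle for individual probabilities [7], but here that oracle is the expensive part.

The closest algorithms answer reverse queries. Amagata and Hara [8] find the users who rank a given item in their top $K$, using a scan that stops early. Their bound depends on the data and is of order $mn$ inner products in the worst case. We use the same stopping rule, with a random item and a random scan order. The resulting harmonic sum is the one behind Cohen's sketches [9]. Buchnik and Cohen [10] use those sketches to estimate reverse ranks in near-linear time when scores are shortest-path distances in a sparse graph. Czumaj and Sohler [11] estimate the total length of a metric nearest-neighbor graph in sublinear time. We know of no earlier near-linear algorithm for the Gini index of exposure under arbitrary scores, and no earlier lower bound for it.

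We also use multilevel Monte Carlo [12] and randomized truncation [13]. Our lower bound hides ranks behind an unknown offset, an idea from the secretary problem [14, 15].

**Our Contributions.**

- We give an algorithm, exAudit, that estimates Gini@$K$ for arbitrary scores. For fixed accuracy and flat or DCG weights, it uses $O((n/K)\log n)$ expected evaluations (Theorem 3.1).
- We prove an adaptive black-box lower bound of $\Omega(N\varepsilon^{-2}\log(\varepsilon^2N))$, where $N=n/(2K)$, for $\varepsilon\le1/100$ and $\varepsilon^2N$ sufficiently large (Theorem 3.2). In particular, the logarithm is necessary even when numerical scores are visible.
- For $K=1$ and every integer $p\ge2$, we show that approximating the $p$-th moment of exposure within a factor $3/2$ takes $\Theta(n^{2-1/p})$ evaluations (Theorem 4.1).

## 2 Problem Formulation and the Random-Order Scan

There are users $i\in[m]$ and items $j\in[n]$, with $n\ge2$. A *query* returns one score $s(i,j)$. For matrix factorization in dimension $d$, it takes $O(d)$ time. User $i$ sorts the items by decreasing score, with ties broken by index. We write $r_i(j)$ for the rank of $j$, and say that an item *beats* $j$ if it is ranked above $j$.

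The position weights are $b_1\ge\dots\ge b_K>0$, with $K\le n$ and $b_r=0$ for $r>K$. Their sum is $B$. Flat weights are $b_r=1$, and DCG weights are $b_r=1/\log_2(r+1)$. The normalized exposure
$$x_j=\frac{n}{mB}\sum_i b_{r_i(j)}$$
has average $1$ over the items. We study
$$\mathrm{Gini}=\frac1{2n^2}\sum_{j,l}|x_j-x_l|,\qquad M_p=\frac1n\sum_jx_j^p .$$
This is the usual normalization of the Gini index. The formula printed in [1] has an additional factor $1/n$.

To compute one item's exposure, we do not need any complete list. For user $i$ and item $j$, query the other items in random order and stop once $K$ of them have beaten $j$. This determines $b_{r_i(j)}$ exactly.

If $j$ has rank $r>K$, the expected stopping position is $Kn/r$. A uniformly random item has a uniformly random rank for every user, whatever the scores. Its expected cost per user is therefore at most
$$1+\frac1n\Big(Kn+\sum_{r>K}\frac{Kn}{r}\Big)\le1+K+K\ln\frac nK. \tag{1}$$

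## 3 The exAudit Algorithm

### 3.1 An Unbiased Estimate from Two Items

Let $J,J'$ be independent uniform items. Since $|u-v|=u+v-2\min(u,v)$, we have the classical identity [16]
$$\mathrm{Gini}=1-\mathbb E\min(x_J,x_{J'}). \tag{2}$$
Exposure can be extremely heavy-tailed, but this minimum cannot:
$$\mathbb E\min(x_J,x_{J'})^2\le\mathbb E\,x_Jx_{J'}=1. \tag{3}$$
In its *exact mode*, exAudit computes $x_J$ and $x_{J'}$ by random-order scans over all users. It returns the average of $1-\min(x_J,x_{J'})$ over $\lceil3/\varepsilon^2\rceil$ independent pairs.

### 3.2 Removing the Dependence on the Number of Users

The *sampled mode* draws users at random and avoids resolving ranks close to a cutoff.

#### 3.2.1 Testing a cutoff

Fix a user, an item $j$, a cutoff $k\le K$ and an integer $H\ge1$. Put $\theta=(k-\frac12)/n$ and $L=20H$. The following test draws items uniformly with replacement and returns a number $W$.

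> **Algorithm 1: cutoff test**
>
> 1. Draw up to $\lceil L/(2\theta)\rceil$ items. As soon as $L$ draws have beaten $j$, return $0$.
> 2. For $h=1,\dots,H$, draw $\lceil L4^h/\theta\rceil$ fresh items, and let $\hat\rho$ be the fraction that beat $j$.
>    - If $\hat\rho<(1-2^{-h})\theta$, *accept* and return $2^{h-1}$.
>    - If $\hat\rho>(1+2^{-h})\theta$, *reject* and return $0$.
>    - Otherwise the stage is *undecided*. Return $0$ with probability $1/2$, and continue with probability $1/2$.
> 3. Return $0$.

#### 3.2.2 Probing an item

Define
$$\Delta_k=b_k-b_{k+1},\qquad S=\sum_k\sqrt k\,\Delta_k,\qquad K_{\rm eff}=B^2/S^2 .$$
A *probe* of item $j$ chooses a uniform user and a cutoff $k$ with probability $\sqrt k\Delta_k/S$. It runs Algorithm 1 and returns $nSW/(B\sqrt k)$.

Since $B=\sum_kk\Delta_k$, we have $1\le K_{\rm eff}\le K$. Flat weights give $K_{\rm eff}=K$. DCG weights give $K_{\rm eff}=\Theta(K)$, because $B\ge K/\log_2(K+1)$ and $S\le\sum_kb_k/\sqrt k=O(\sqrt K/\log(K+1))$.

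#### 3.2.3 Multilevel averaging

Set $H=\lceil\log_2(c_1/\varepsilon)\rceil$ and $V=\lceil c_2Hn/K_{\rm eff}\rceil$, for sufficiently large absolute constants $c_1,c_2$. Set $R=\lceil\log_2(32/\varepsilon^2)\rceil$.

For a random pair $J,J'$, let $A_\ell$ be the smaller of the two items' averages over $2^\ell V$ probes each. Put $D_0=A_0$ and $D_\ell=A_\ell-A_{\ell-1}$, where $A_{\ell-1}$ reuses the first half of the same probes. For $\ell=0,\dots,R$, let $\bar D_\ell$ be the average of $\lceil24(R+1)2^{-\ell}/\varepsilon^2\rceil$ independent copies of $D_\ell$. Every copy uses a fresh pair of items. The output is $1-\sum_\ell\bar D_\ell$.

### 3.3 Complexity Analysis

All remaining proofs are in Appendix A.

**Theorem 3.1.** *Let $0<\varepsilon<1$. For all scores and position weights, either mode of exAudit estimates $\mathrm{Gini}$ within $\varepsilon$ with probability at least $2/3$.*

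*(a) The exact mode is unbiased and makes $O\big(mK\log(2n/K)\,\varepsilon^{-2}\big)$ queries in expectation.*

*(b) The sampled mode makes $O\big((n/K_{\rm eff})\,\varepsilon^{-2}\log(n/\varepsilon)\log^4(2/\varepsilon)\big)$ queries in expectation.*

After $O(n)$ setup, the additional work is constant per query. For matrix factorization, the running time is thus $d$ times these bounds, plus the setup. Taking medians of $O(\log(q/\delta))$ runs gives estimates for $q$ trained models that are all accurate with probability $1-\delta$. The exADMM penalty weight can therefore be chosen against the true exposure metric.

### 3.4 Optimality Analysis

The logarithm in (1) might seem an artifact of using only comparisons, since a very high numerical score could reveal a favorite item at once. The next theorem shows that scores cannot help in the worst case.

**Theorem 3.2.** *There are absolute constants $c,C_0>0$ with the following property. Let $\varepsilon\le1/100$, and let $n=2KN$ for an integer $N$ with $\varepsilon^2N\ge C_0$. Take $m=n/2$ and any position weights. Suppose that a randomized adaptive algorithm estimates $\mathrm{Gini}$ within $\varepsilon$, with probability at least $2/3$, for all scores that are $O(\log n)$-bit integers. Then on some such input its expected number of queries is at least*
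$$c\,N\varepsilon^{-2}\ln(\varepsilon^2N).$$

Fix $\gamma>0$. For flat or DCG weights and $K\le n^{1-\gamma}$, Theorems 3.1(b) and 3.2 differ by a factor $O(\log^5(1/\varepsilon))$ throughout the range of Theorem 3.2. For $K=1$, $m=n/2$ and $n^{-1/2+\gamma}\le\varepsilon\le1/100$, the exact mode is optimal up to a constant factor, and the complexity is $\Theta(n\log n/\varepsilon^2)$.

The proof rests on the fact that evidence of inequality comes from pairs of users whose favorites coincide or nearly coincide. Favorites found by unguided search rarely do. Checking a candidate selected early in a user's scan, on the other hand, costs the same amount at each of logarithmically many scales.

## 4 Comparison with the Second Moment

The exADMM penalty is, up to scale, $M_2$ with scores in place of exposures. It is a natural choice because it can be computed in $O((m+n)d)$ time. For true exposure, the second moment loses this advantage and becomes harder than the Gini index.

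In the Orthogonal Vectors problem (OV), one is given two sets of $n$ vectors in $\{0,1\}^D$ and must decide whether some pair, one from each set, is orthogonal. An algorithm with running time $n^{2-\delta}D^{O(1)}$, for some $\delta>0$, would refute the Strong Exponential Time Hypothesis [17].

**Theorem 4.1.** *Fix an integer $p\ge2$, and consider approximating $M_p$ within a factor $3/2$ with probability at least $2/3$.*

*(a) For all scores and position weights, $O(n^{2-1/p})$ queries suffice.*

*(b) For $K=1$ and $m=n$, $\Omega(n^{2-1/p})$ expected queries are necessary.*

*(c) Let $K=1$ and $0<\delta\le1-1/p$. Suppose the task can be done in time $n^{2-1/p-\delta}d^{O(1)}$ for $O(n)$ users and items given as $d$-dimensional embeddings with $O(\log n)$-bit integer entries. Then OV has a randomized algorithm with running time $n^{2-\delta}D^{O(1)}\log n$.*

A single item can dominate $M_2$ while being the favorite of only about $\sqrt n$ out of $n$ users. Such an item is expensive to find, and it has almost no effect on the Gini index.

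## 5 Conclusion

For fixed accuracy and standard position weights, the Gini index of top-$K$ exposure can be estimated from near-linearly many scores, without assumptions on the model. The second moment cannot. Our results concern measurement and do not make an unfair model fair. They are worst-case asymptotic bounds, and we have run no experiments. The powers of $\log(1/\varepsilon)$ in the sampled mode remain to be determined. Theorem 3.2 is a black-box bound, so it also leaves open whether low-dimensional embeddings allow the factor $\log n$ to be removed.

## A Proofs

### A.1 Proof of Theorem 3.1

Part (a) follows from (1)–(3) and Chebyshev's inequality. For part (b), we use the following lemma.

**Lemma A.1.** *Fix a user and a cutoff $k$, and let $W_r$ be the output of Algorithm 1 on the item of rank $r$. Then*
$$\sum_r\big|\mathbb EW_r-\mathbf 1\{r\le k\}\big|=O(2^{-H}k),\qquad\sum_r\mathbb EW_r^2=O(Hk).$$
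*The expected number of queries, averaged over $r$, is $O(H(H+\log n))$.*

Let $P_j$ be a probe of item $j$, and put $\tilde x_j=\mathbb EP_j$. Since $b_r=\sum_k\Delta_k\mathbf 1\{r\le k\}$, the lemma gives
$$\mathbb E|\tilde x_J-x_J|\le\frac1B\sum_k\Delta_k\,O(2^{-H}k)\le\frac\varepsilon8,$$
$$\mathbb EP_J^2\le\sum_k\frac{\sqrt k\Delta_k}{S}\cdot\frac{n^2S^2}{B^2k}\cdot O\Big(\frac{Hk}{n}\Big)\le V.$$
Replacing $x$ by $\tilde x$ thus changes the expectation in (2) by at most $\varepsilon/4$.

Probes are nonnegative, so the argument for (3) gives $\mathbb ED_0^2\le(\mathbb E\tilde x_J)^2\le2$. For higher levels we use
$$|\min(u,v)-\min(u',v')|^2\le|u-u'|^2+|v-v'|^2.$$
The mean of $t$ independent probes and the mean of their first half have mean squared difference $\operatorname{Var}(P_j)/t$. Hence $\mathbb ED_\ell^2\le2\cdot2^{-\ell}$. The same inequality gives
$$\big|\mathbb EA_R-\mathbb E\min(\tilde x_J,\tilde x_{J'})\big|\le\sqrt{2\cdot2^{-R}}\le\varepsilon/4.$$

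The sum $\sum_\ell\bar D_\ell$ has mean $\mathbb EA_R$ and variance at most $\varepsilon^2/12$. It is therefore within $\varepsilon/2$ of its mean with probability at least $2/3$. The three errors add up to $\varepsilon$.

The algorithm uses $O(VR^2/\varepsilon^2)$ probes, each on a marginally uniform item. Multiplying by the cost in Lemma A.1 proves (b). ∎

### A.2 Proof of Theorem 3.2

**The instances.** Consider an array with $N$ rows $i$ and $N$ columns $a$. Each cell holds a variable $\eta_{ia}$ and a sign $\beta_{ia}\in\{\pm1\}$. The $\eta_{ia}$ are independent exponentials of rate $1$. The *top* of row $i$ is $\tau(i)=\arg\min_a\eta_{ia}$.

Under the law $\mathbb P_\alpha$, each column independently receives $\sigma_a$, equal to $0$ with probability $1-\alpha$ and to each of $\pm1$ with probability $\alpha/2$. Given $\eta$ and $\sigma$, the signs are independent, with
$$\mathbb E[\beta_{ia}\mid\eta,\sigma]=\sigma_a\mathbf 1\{\tau(i)=a\}.$$
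We compare $\mathbb P_0$ with $\mathbb P_\alpha$ for $\alpha=50\varepsilon\le1/2$.

The base instance has the rows as users and the $2N$ pairs $(a,\pm1)$ as items. Draw independent offsets $\phi_i$, uniform on $[N^2,2N^2]$. User $i$ gives item $(a,\beta_{ia})$ the score $\max\{0,\lfloor N^5(\phi_i-\eta_{ia})\rfloor\}$, and gives $(a,-\beta_{ia})$ the score $0$. The gap between the two smallest $\eta_{ia}$ in a row is exponential with rate $N-1$. So with probability $1-o(1)$, every user $i$ has the unique favorite $(\tau(i),\beta_{i\tau(i)})$.

Now make $K$ copies of each user and each item, indexed by $u,v\in\mathbb Z_K$. Their score is $K$ times the base score plus $(u+v)\bmod K$. Each list consists of the copies of the base favorite, and each of these takes every position once as $u$ varies. The Gini index therefore equals that of the base favorites. There are $n=2KN$ items and $n/2$ users.

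**Lemma A.2.** *Let $g$ be the Gini index of the numbers of rows $i$ with $(\tau(i),\beta_{i\tau(i)})$ equal to each base item. There are numbers $g_\alpha$, independent of $N$, such that $g_\alpha-g_0\ge0.08\alpha$ and $\mathbb E_\alpha|g-g_\alpha|=O(N^{-1/2})$.*

**Reduction to differences.** In the *difference model*, a query to cell $(i,a)$ reveals $\beta_{ia}$ and $\eta_{ia}-\eta_{ia_0}$, where $a_0$ is the first column queried in row $i$.

When row $i$ is first queried, the conditional law of $\phi_i-\eta_{ia_0}$ is within total variation $\eta_{ia_0}/N^2$ of the uniform law on $[N^2,2N^2]$. An algorithm in the difference model can draw this value itself and then simulate all score queries. The total simulation error is at most $\sum_i\mathbb E\max_a\eta_{ia}/N^2=o(1)$.

Suppose that an estimator uses at most $T/100$ expected queries on every input. Stop it after $T$ queries and compare its output with $g_0+2\varepsilon$. By Lemma A.2, for large $C_0$, this gives a test in the difference model that is correct with probability at least $0.6$ under both laws. By Pinsker's inequality, the transcripts have Kullback–Leibler divergence at least $0.08$. It suffices to contradict this for every deterministic algorithm making at most $T$ distinct queries.

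**Posterior probabilities.** From now on, expectations are under $\mathbb P_0$. Given the transcript, the rows are independent. If row $i$ has received $k_i\ge1$ queries, call its queried cell with the smallest $\eta$ its *leader*.

The minimum of $k$ independent rate-one exponentials is exponential with rate $k$, independently of their differences. Adaptivity does not change this, because the choice of cells is determined by the transcript. Consequently:

- The leader is the top with probability $k_i/N$.
- Each unqueried cell is the top with probability $1/N$.
- A new query in the row replaces the leader with probability $1/(k_i+1)$.

Let $\pi_{ia}$ be the posterior probability that $\tau(i)=a$. Define
$$Z_{ia}=\mathbb E[\beta_{ia}\mathbf 1\{\tau(i)=a\}\mid\text{transcript}].$$
This equals $\beta_{ia}k_i/N$ if $a$ is the leader, and $0$ otherwise. Quantities without a time index are evaluated at termination.

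**The likelihood ratio.** Given $\sigma$, the density of the array relative to $\mathbb P_0$ is $\prod_i(1+\sigma_{\tau(i)}\beta_{i\tau(i)})$. Each row has at most one nonzero $Z_{ia}$, so conditioning on the transcript gives $\prod_a\prod_i(1+\sigma_aZ_{ia})$. Averaging over $\sigma$, the likelihood ratio is
$$\prod_a\big(1+\alpha(G_a-1)\big),\qquad G_a=\frac12\sum_\pm\prod_i(1\pm Z_{ia}).$$
Here $G_a\ge0$ and $\mathbb EG_a=1$. Since $-\ln(1+y)\le-y+y^2$ for $y\ge-1/2$, the transcript laws satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\alpha)\le\alpha^2\sum_a\mathbb E(G_a-1)^2. \tag{4}$$

**Early and late cells.** Fix an integer $1\le k_0<N$. A queried cell is *early* if it is among the first $k_0$ queried in its row, and *late* otherwise. Split $Z_{ia}=Z^{e}_{ia}+Z^{l}_{ia}$ accordingly. Put
$$Q_a=\sum_i(Z^e_{ia})^2,\qquad\Psi_a=\sum_{i<i'}|Z^l_{ia}Z^l_{i'a}|,$$
and let $t_a$ be the number of queries in column $a$.

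**Lemma A.3.** $\displaystyle\sum_a\mathbb EQ_a\le\frac{2T}{N\ln(N/k_0)}$.

**Lemma A.4.** *The process $\Psi_a$ is a submartingale, and $\displaystyle\sum_a\mathbb E\Psi_a\le\frac{T^2}{2k_0^2N}$.*

**Lemma A.5.** *For an absolute constant $C$, we have $\mathbb E(G_a-1)^2\le C\,\mathbb E[Q_a+\Psi_a+t_a/N^2]$.*

Since $\sum_at_a\le T$, these lemmas and (4) give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\alpha)=O\Big(\frac{\varepsilon^2T}{N\ln(N/k_0)}+\frac{\varepsilon^2T^2}{k_0^2N}\Big).$$
Put $\Gamma=\varepsilon^2N$, $k_0=\lceil N\Gamma^{-1/4}\rceil$ and $T=\lfloor c'N\varepsilon^{-2}\ln\Gamma\rfloor$. For large $C_0$, we have $\ln(N/k_0)\ge\frac15\ln\Gamma$. The divergence is then
$$O\big(c'+c'^2\,\Gamma^{-1/2}\ln^2\Gamma\big),$$
which is below $0.08$ for a sufficiently small absolute constant $c'$. ∎

### A.3 Proof of Theorem 4.1

(a) Choose a uniform user, compute the list with $n$ queries, and select position $r$ with probability $b_r/B$. This samples item $j$ with probability $q_j=x_j/n$, and $M_p=n^{p-1}\sum_jq_j^p$.

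We use the following result of [18]. For a fixed integer $p\ge2$, $O(n^{1-1/p})$ independent samples from a distribution $q$ on $n$ points suffice to estimate $\frac1{1-p}\log\sum_jq_j^p$ within any fixed additive constant, with probability at least $2/3$. This proves (a).

(b) The scores $s(i,j)=\mathbf 1\{i=j\}$ have $M_p=1$. Choose a uniform item and a uniform set of $w=\lceil(4n)^{1/p}\rceil$ users, and raise their scores for that item to $2$. Then $M_p\ge w^p/n\ge4$.

Each entry is altered with probability $w/n^2$. An algorithm with expected cost $T$ on the original input meets an altered entry with probability at most $Tw/n^2$. This probability must be at least $1/3$, so $T\ge n^2/(3w)$.

(c) Let $\mathcal A,\mathcal B$ be the OV sets, and put $w=\lceil(8n)^{1/p}\rceil$. Cover $\mathcal A$ by $w$ blocks of size $\lceil n/w\rceil$. For one block, create $w$ users per vector, giving $m\le2n$ users for large $n$. User $i$, carrying the vector $a_i$, has embedding $(a_i,1,i,i^2)$. Create two kinds of items:

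- For each $y\in\mathcal B$, an item $(-2y,0,0,0)$, with score $-2\langle a_i,y\rangle$.
- For each $j\in[m]$, an item $(0,-1-2j^2,4j,-2)$, with score $-1-2(i-j)^2$.

There are $n'=n+m$ items. If the block has no orthogonal pair with $\mathcal B$, every user $i$ chooses the item $j=i$ of the second kind. Then $M_p=(n'/m)^{p-1}$.

Otherwise, all $w$ copies of some vector choose the same item of score $0$. Then
$$M_p\ge(n'/m)^{p-1}\,w^p/m\ge4(n'/m)^{p-1}.$$
A factor-$3/2$ approximation separates the two cases. Repeating it $O(\log n)$ times on each of the $w$ blocks decides OV in the stated time. ∎

### A.4 Proof of Lemma A.1

A draw beats the item of rank $r$ with probability $\rho=(r-1)/n$, and $r\le k$ exactly when $\rho<\theta$. Put $\delta=4^{-H}$.

**Step 1 of the test.** Let $t=\lceil L/(2\theta)\rceil$. For $r\le k$, the expected number of beats in $t$ draws is at most $0.55L$. Bernstein's inequality bounds the rejection probability by $e^{-0.14L}\le\delta$.

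The expected number of draws is at most $\min(t,L/\rho)$, whose average over $r$ is $O(L\log n)$. The probability of passing decreases in $\rho$, so its sum over $r$ is at most
$$1+n\int_0^1\mathbb P(\mathrm{Bin}(t,\rho)<L)\,d\rho\le1+\frac{nL}{t+1}\le2k.$$

**Step 2 of the test.** Consider a reference test that always continues when undecided. Algorithm 1 retains a path to stage $h$ with probability $2^{1-h}$ and returns $2^{h-1}$ on acceptance there. Thus $\mathbb EW_r$ is the acceptance probability of the reference test.

At stage $h$, a wrong decision has probability at most $\delta$. If $|\rho-\theta|\ge2^{1-h}\theta$, being undecided also has probability at most $\delta$. Indeed, by monotonicity it suffices to take $\rho\in\{\theta,(1\pm2^{1-h})\theta\}$. A one-sided deviation of $2^{-h}\theta$ then has probability at most $e^{-L/5}\le\delta$ by Bernstein's inequality.

Let $a_h$ be the sum over $r$ of the probability that the reference test reaches stage $h$. Reaching stage $H+1$ means ending undecided. We have shown that $a_1\le2k$. At most $4y$ integers lie at distance less than $y$ from a half-integer. Hence, for $2\le h\le H+1$,
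$$a_h\le4\cdot2^{2-h}k+\delta a_1\le18\cdot2^{-h}k.$$
The last bound also holds for $h=1$.

The total bias is at most $k\delta+\delta\sum_{h\le H}a_h+a_{H+1}=O(2^{-H}k)$. The total second moment is at most $\sum_{h\le H}2^{h-1}a_h\le9Hk$. The expected number of draws in step 2, summed over $r$, is at most
$$\sum_{h\le H}\lceil L4^h/\theta\rceil\,2^{1-h}a_h=O(LHn).$$
Dividing by $n$ and adding the cost of step 1 completes the proof. ∎

### A.5 Proof of Lemma A.2

Let $o_j$ count the rows choosing base item $j$. By (2), $g=1-2\Phi$, where $\Phi=(2N)^{-2}\sum_{j,l}\min(o_j,o_l)$. Adding a row changes $\Phi$ by at most $1/N$. Replacing the number of rows by a Poisson variable of mean $N$ therefore changes $\Phi$ by at most $N^{-1/2}$ in $L^1$.

After this replacement, the columns are independent and identically distributed. The count of each item has law $\mu_\alpha=(1-\alpha)\mu_0+\alpha\mu_1$, where
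$$\mu_0=\mathrm{Poi}(1/2),\qquad\mu_1=\tfrac12\delta_0+\tfrac12\mathrm{Poi}(1).$$
Now $\Phi$ is an average over pairs of columns of a square-integrable kernel. It is thus within $O(N^{-1/2})$ in $L^2$ of
$$f(\alpha)=\sum_{t\ge1}\mu_\alpha([t,\infty))^2.$$

The first two terms give $f(0)>0.393^2+0.090^2>0.16$. The tail probabilities of $\mu_1$ begin $0.3160\ldots$, $0.1321\ldots$, $0.0401\ldots$ and sum to $1/2$. Hence
$$f(1)<0.3161^2+0.1322^2+0.0402\cdot0.052<0.12.$$
Since $f$ is convex, $f(\alpha)\le f(0)-0.04\alpha$. Take $g_\alpha=1-2f(\alpha)$. ∎

### A.6 Proof of Lemma A.3

Fix row $i$. For $k_0\le k<N$, define
$$h_k=k\,\mathbb P(\text{row $i$ receives a $(k+1)$-th query, and its leader just before that query is early}).$$
An early leader survives this query with probability $k/(k+1)$. A late leader is never replaced by an early one. Hence $h_{k+1}\le h_k$. Chebyshev's sum inequality, applied to the nonincreasing sequences $h_k$ and $1/k$, gives
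$$\mathbb Ek_i\ge\sum_{k=k_0}^{N-1}\frac{h_k}k\ge\frac{\ln(N/k_0)}N\sum_{k=k_0}^{N-1}h_k.$$

Now follow the quantity $k_i^2\mathbf 1\{\text{leader is early}\}$. The first $k_0$ queries contribute $\min(k_i,k_0)^2\le k_0k_i$. For $k\ge k_0$, a $(k+1)$-th query made while the leader is early has expected increment
$$(k+1)^2\frac{k}{k+1}-k^2=k.$$
Therefore
$$N^2\sum_a\mathbb E(Z^e_{ia})^2\le k_0\,\mathbb Ek_i+\sum_kh_k\le\Big(k_0+\frac N{\ln(N/k_0)}\Big)\mathbb Ek_i.$$
Sum over $i$, using $\sum_ik_i\le T$ and $k_0\le N/\ln(N/k_0)$. ∎

### A.7 Proof of Lemma A.4

Count the pairs of rows whose tops both lie in column $a$ and have both been queried as late cells. By conditional independence of the rows, $\Psi_a$ is the posterior expectation of this count. The count never decreases, so $\Psi_a$ is a submartingale.

Say that a row *arrives* when it receives its $k_0$-th query. At most $T/k_0$ rows arrive. For $u<v$, the $u$-th and $v$-th arrivals can form a counted pair only if they have the same top and the top of the $v$-th was unqueried when it arrived. Given the transcript at that time, this has probability at most $1/N$. Summing over $u<v$ proves the bound. ∎

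### A.8 Proof of Lemma A.5

We drop the index $a$. Define
$$X=\sum_iZ_i^e,\qquad Y=\sum_i|Z_i|,\qquad\xi_i=\Big(\pi_i-\frac1N\Big)\mathbf 1\{(i,a)\text{ has been queried and is early}\}.$$
Both $Z_i$ and $\pi_i-1/N$ are martingales that vanish until $(i,a)$ is queried. Whether the cell is early is known before its answer arrives. Thus $Z_i^e$ and $\xi_i$ are martingales too.

Each query changes only one row, and that row is chosen from the past. Martingales belonging to different rows are therefore orthogonal, which gives
$$\mathbb EX^2=\mathbb EQ,\qquad\mathbb E\Big(\sum_i\xi_i\Big)^2\le\mathbb E[Q+t_a/N^2]. \tag{5}$$
Let $\nu$ be the first time at which $Y\ge4$, with $\nu=\infty$ if there is none.

**The case $\nu<\infty$.** At time $\nu$, either $\sum_i|Z_i^e|\ge2$ or $y:=\sum_i|Z_i^l|\ge2$. In the first case $\sum_i\xi_i\ge1$, as there are only $N$ rows. In the second case $\Psi\ge(y^2-y)/2\ge1$. Doob's inequality, (5) and Lemma A.4 give
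$$\mathbb P(\nu<\infty)\le\mathbb E[Q+t_a/N^2+\Psi].$$

One query increases $Y$ by at most $1$. At time $\nu$ we therefore have $\sum_i\pi_i\le Y+1\le6$.

Let $r$ be the number of rows with top $a$. The variable $G$ is the posterior expectation of $\frac12\sum_\pm\prod_{i:\tau(i)=a}(1\pm\beta_{ia})$, which lies in $[0,2^r]$. Writing $\mathcal F_\nu$ for the transcript at time $\nu$, Jensen's inequality gives
$$\mathbb E[G^2\mid\mathcal F_\nu]\le\mathbb E[4^r\mid\mathcal F_\nu]=\prod_i\big(1+3\pi_i(\nu)\big)\le e^{18}.$$
Hence $\mathbb E[(G-1)^2;\ \nu<\infty]\le(e^{18}+1)\,\mathbb P(\nu<\infty)$, which is within the required bound.

**The case $\nu=\infty$.** Here $Y<4$. Put $\Pi_e^\pm=\prod_i(1\pm Z_i^e)$ and $\Pi_l^\pm=\prod_i(1\pm Z_i^l)$. All four products lie in $[0,e^4]$. Since $Z_i^eZ_i^l=0$,
$$G-1=\frac12\sum_\pm\Pi_l^\pm(\Pi_e^\pm-1)+\Big(\frac12\sum_\pm\Pi_l^\pm-1\Big).$$

The last bracket is the sum of the elementary symmetric polynomials in the $Z_i^l$ of even degree at least two. Its absolute value is at most $e^Y\Psi$. Since $\Psi\le Y^2/2\le8$, its square is $O(\Psi)$.

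It remains to bound $\Pi_e^\pm-1$. If $Q>1/4$, then $(\Pi_e^\pm-1)^2\le4e^8Q$. If $Q\le1/4$, every $|Z_i^e|$ is at most $1/2$. The inequality $|\ln(1+z)-z|\le z^2$ then gives $|\ln\Pi_e^\pm|\le|X|+Q\le5$, and so $(\Pi_e^\pm-1)^2=O(X^2+Q)$.

Thus $(G-1)^2=O(X^2+Q+\Psi)$ on $\{\nu=\infty\}$. Taking expectations and applying (5) completes the proof. ∎
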